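# Metric Recovery from Random Walks without a Diffusion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings can be understood as recovering a latent metric, because log transition probabilities of a random walk on a spatial graph approximate squared geodesic distances. The existing proof combines a diffusion limit, a local limit theorem and Varadhan's formula. It also assumes an equicontinuity property that was left as a conjecture for directed graphs. We give an elementary proof that uses none of these. A Chernoff bound gives the upper estimate, and the central limit theorem along a chain of balls gives the lower one. The argument covers directed graphs, data-dependent scales, sub-Gaussian kernels and manifolds with boundary.

## 1 Introduction

Embedding algorithms turn co-occurrence counts into geometry. Hashimoto et al. (2016) explained this by modeling a corpus as a random walk on a graph sampled from a manifold. Their main result (Lemma 1, made precise as Corollary 6) says that normalized log co-occurrences approach squared geodesic distances. Their consistency results for `GloVe`, `word2vec` and SVD all rest on it.

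The only proof we know is theirs, which passes through the continuum. The walk converges to a reflected diffusion (Ting et al., 2011; Hashimoto et al., 2015b). An equicontinuity hypothesis upgrades this to convergence of densities (Hashimoto et al., 2015a). Small-time heat kernel asymptotics then produce the distance (Varadhan, 1967; Molchanov, 1975). Later work on related distance estimators also relies on Varadhan's formula (Huguet et al., 2023; Rola, 2026).

In this work, we stay on the graph. The result concerns $t\log P$ for a small time $t$, and it allows $t$ and the sample size to be chosen together. If $g$ is the step length and $t\log(1/g)\to0$, then it suffices to know $P$ up to powers of $g$. At this accuracy no local limit theorem is needed.

Our contributions are the following:

- We prove the metric recovery theorem from Bernstein's inequality and textbook probability (Section 2 and Appendix A).
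- We remove the equicontinuity hypothesis, and obtain almost sure convergence with the explicit normalizer $\log n$.
- In a supplement that the main proof does not use, we show that for the usual kernels the sample size may also be sent to infinity before $t\to0$ (Appendix B).

## 2 Random walks and geodesic distances

### 2.1 Random walk model

Let $D$ be a compact connected $d$-dimensional Riemannian manifold, possibly with smooth boundary, with geodesic distance $\rho$. Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be the first $n$ of a sequence of i.i.d. points. Their density $p$ is bounded below and has bounded log-gradient.

**Definition 1** (Spatial graph; Hashimoto et al., 2016). *Let $h:[0,\infty)\to[0,1]$ be piecewise continuous and not almost everywhere zero, with $h(r^2)\le Ce^{-cr^2}$. Let $\sigma_n:\mathcal X_n\to(0,\infty)$, possibly depending on the sample. Given the sample, $G_n$ contains each directed edge $z\to w$ independently with probability $h(\rho(z,w)^2/\sigma_n(z)^2)$.*

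We use the scaling of Hashimoto et al. (2015a; 2016). For a deterministic sequence $g_n$ and a continuous function $\bar\sigma>0$,

$$g_n\to0,\qquad \frac{ng_n^{d+2}}{\log n}\to\infty,\qquad \max_{z\in\mathcal X_n}\Big|\frac{\sigma_n(z)}{g_n}-\bar\sigma(z)\Big|\to0\quad\text{a.s.}$$

Write $P$ for the transition matrix of the simple random walk $X$ on $G_n$. A step from an interior point $z$ has variance about $a(z)g_n^2$ in each direction, where

$$a(z)=\kappa\,\bar\sigma(z)^2,\qquad \kappa=\frac{\int_{\mathbb R^d}v_1^2\,h(|v|^2)\,dv}{\int_{\mathbb R^d}h(|v|^2)\,dv}.$$

The distance to be recovered measures length in these units:

$$\ell(x,y)=\inf_{\omega(0)=x,\ \omega(1)=y}\int_0^1\frac{|\omega'(u)|}{\sqrt{a(\omega(u))}}\,du .$$

### 2.2 Recovering the geodesic

Equation 3 below defines a deterministic discretization error $\varepsilon_n$ with $g_n\le\varepsilon_n\to0$. Call a sequence of integer windows $k=k_n$ *admissible* if the rescaled time $t=kg_n^2$ satisfies

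$$t/g_n\to\infty\qquad\text{and}\qquad t\,\varepsilon_n/g_n\to0. \tag{1}$$

In particular $t\to0$.

**Theorem 2** (Metric recovery). *Almost surely, for every admissible $k$ with $t\log(1/g_n)\to0$ and all $i,j$,*

$$-t\log\big(nP^k(x_i,x_j)\big)\to\tfrac12\ell(x_i,x_j)^2 .$$

**Corollary 3** (Varadhan's formula on graphs). *For any $\delta,\gamma>0$ and $n_0$, there are $t>0$, $n>n_0$ and normalizers $b_j^n$ such that $tg_n^{-2}$ is an integer and*

$$\mathbb P\Big(\max_{i,j\le n_0}\Big|-t\log P^{tg_n^{-2}}(x_i,x_j)-t\,b_j^n-\tfrac12\ell(x_i,x_j)^2\Big|>\delta\Big)<\gamma .$$

*Every sufficiently large $n$ works, with either $b_j^n=\log n$ or $b_j^n=\log(np(x_j))$.*

*Proof.* Take $k=\lceil 1/(g_n\sqrt{\varepsilon_n})\rceil$. Then $t\sim g_n/\sqrt{\varepsilon_n}\le\sqrt{g_n}$, so Theorem 2 applies. Almost sure convergence for finitely many pairs implies convergence in probability, and $t\log p(x_j)\to0$. □

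**Relationship to the original statement** Corollary 3 is Corollary 6 of Hashimoto et al. (2016), with their $\widehat t$ written as $t$ and their $\rho_{\bar\sigma}^2$ as $\ell^2/2$. We have made two necessary corrections.

First, the logarithm carries a minus sign, as it does in their proof. Second, their length functional is printed as $\int\bar\sigma(\omega(u))\,du$, whose infimum is $\min\bar\sigma$ for every pair of points. The length associated with their limiting diffusion is $\int|\omega'|/\bar\sigma$. We use this length and keep the constants $\kappa$ and $\frac12$, which they suppress.

The original proof fixes $t$ before choosing $n$, although the statement does not ask for this. That order of limits is also available without equicontinuity.

**Proposition 4** (Long windows). *Almost surely, for every admissible $k$ and all $i,j$,*

$$-t\log\frac{P^k(x_i,x_j)}{P^k(x_j,x_j)}\to\tfrac12\ell(x_i,x_j)^2. \tag{2}$$

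*If $h$ is monotone on each of finitely many intervals covering $[0,\infty)$, then $\varepsilon_n=O(g_n)$. In that case, with $k=\lfloor tg_n^{-2}\rfloor$, the absolute error in (2) vanishes under $\lim_{t\to0}\limsup_{n\to\infty}$.*

The second part covers fixed-radius, nearest-neighbor and Gaussian-kernel graphs.

### 2.3 Connection to co-occurrences

Suppose sentences are independent walks of a fixed length greater than $k$, started at uniformly chosen vertices. Let $C_{ij}$ count appearances of word $j$ exactly $k$ steps after word $i$, and let $C_i=\sum_jC_{ij}$. By the law of large numbers, $C_{ij}/C_i\to P^k(x_i,x_j)$. Letting the corpus and then the vocabulary grow, Theorem 2 gives

$$-t\log C_{ij}+t\log(C_i/n)\to\tfrac12\ell(x_i,x_j)^2 .$$

On a convex Euclidean domain with constant $\bar\sigma$, the limit is a fixed multiple of $\|x_i-x_j\|_2^2$. This is the relation stated informally in Lemma 1 of Hashimoto et al. (2016).

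## 3 Recovering distances from two elementary bounds

We outline the argument here and give it in full in Appendix A.

**Upper bound** Let $f$ be a smooth approximation to $\ell(x,\cdot)$. Each step changes $f$ by an amount with negligible upward drift and variance at most about $g_n^2$. By a Chernoff bound, gaining $\ell$ in $k$ steps has probability at most about $e^{-\ell^2/2t}$.

**Lower bound** Cut a nearly shortest path into blocks, each asking the walk to move about $R$ standard deviations. By the central limit theorem each block costs about $e^{-R^2/2}$, and the product is about $e^{-\ell^2/2t}$. Halving the target ball $O(\log(1/g_n))$ times then brings the walk within a bounded number of steps of the target vertex. This costs only a power of $g_n$.

**Relationship to earlier arguments** Both devices are classical in heat kernel theory: see Davies (1987) for exponential weights and Aronson (1967) for chaining. Related deviation principles, for sets rather than single vertices, appear in Dembo (1996) and Kraaij et al. (2019). Our one-step moment calculation is a version of those in Ting et al. (2011) and Hashimoto et al. (2015b), and we prove it from scratch.

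Appendix B borrows from Luiro et al. (2013) the idea of combining a coupling with a polynomial lower bound to get a Harnack-type estimate. Couplings were used for regularity on random data clouds by Calder et al. (2022).

## 4 Discussion

Metric recovery depends on little more than the first two moments of a step and the local connectivity of the graph. Reversibility plays no role, so directed graphs need no extra hypothesis.

Our estimates are logarithmic. They do not prove the equicontinuity conjecture or the convergence of $nP^k$ at a fixed time. They show that metric recovery requires neither.

## Appendix

## A Proof of metric recovery

We drop the subscript $n$ from $g$ and $\varepsilon$, and put $N=ng^d$. The positive constants $c,C$ may change from line to line and do not depend on $n$. We write $\mathbb E_z$ for expectation over the walk started at $z$, and $B(w,r)$ for an open $\ell$-ball. The distances $\ell$ and $\rho$ agree up to constant factors.

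The proof has three steps: (1) estimates for a bounded number of moves, (2) the upper bound, and (3) the lower bound.

**(1) Local behavior of the walk:** Let $s\ge0$ be a smooth function that vanishes only on $\partial D$ and equals the distance to $\partial D$ on a collar $\{s<r_0\}$. If there is no boundary, the collar is empty. Put

$$H_z=\{v\in T_zD:\langle v,\nabla s(z)\rangle\ge-s(z)/g\}$$

for $z$ in the collar, and $H_z=T_zD$ otherwise.

Take a finite atlas whose charts over the collar have $s$ as a coordinate. Shrinking $r_0$ and composing with affine maps gives charts $\varphi_z:\{\rho(z,\cdot)<r_0\}\to T_zD$ with $\varphi_z(z)=0$ and identity differential at $z$. Set $\xi=\varphi_z(w)/g$, and $\xi=0$ for $w$ outside the chart. Uniformly in $z$, the following hold inside the chart:

- $\rho(z,w)/g=|\xi|(1+O(g|\xi|))$.
- A sample point has density $g^dp(z)(1+O(g|\xi|))$ in the variable $\xi$.
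- The range of $\xi$ agrees with $H_z$ within radius $c/g$.

Let $h^+(r)$ and $h^-(r)$ be the supremum and infimum of $h(u^2)$ over $|u-r|\le r\min\{\frac12,C_0g(1+r)\}$, where $C_0$ is a large constant. Define

$$\varepsilon=g+\int_{\mathbb R^d}(1+|v|^2)\,(h^+-h^-)(|v|)\,dv. \tag{3}$$

Since $h$ is piecewise continuous with sub-Gaussian tails, $\varepsilon\to0$ by dominated convergence.

**Lemma 5** (Local estimates). *Almost surely, the following hold for all large $n$, uniformly over vertices $z,w$.*

*(a) $\mathbb E_z\,e^{\rho(z,X_1)/g}\le C$.*

*(b) There is a rotation-invariant random vector $V\in T_zD$, with density at most $Ce^{-c|v|^2}$ and covariance $(a(z)+o(1))I$, such that for every smooth $f$ the increment $\Delta=(f(X_1)-f(z))/g$ satisfies*

$$\mathbb E_z\Delta^l=\mathbb E\big[\langle\nabla f(z),V\rangle^l\mid V\in H_z\big]+O_f(\varepsilon),\qquad l=1,2.$$

*(c) $P^2(z,w)\le CN^{-1}e^{-\rho(z,w)/g}$.*

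*(d) At least $cN$ vertices lie within $\rho$-distance $g$ of $z$. For each $K$ there are $J$ and $c_K>0$ such that $P^J(z,w)\ge c_K/N$ whenever $\rho(z,w)\le Kg$.*

*Proof.* Realize the graph with independent uniform variables $U_{zw}$, including an edge when $U_{zw}$ is at most its probability. Eventually $\sigma_n/g$ takes values in the interval $\Sigma=[\frac12\min\bar\sigma,2\max\bar\sigma]$. Then $G_n$ is contained in the graph $\bar G$ defined by $U_{zw}\le Ce^{-c\rho(z,w)^2/g^2}$. By a union bound and Borel–Cantelli, $\bar G$ eventually has no edge longer than $\Lambda g$, where $\Lambda$ is a large multiple of $\sqrt{\log n}$.

We use Bernstein's inequality in the following form. A sum of independent terms bounded in absolute value by $A$, with total variance at most $S$, lies within $C(\sqrt{S\log n}+A\log n)$ of its mean with probability at least $1-n^{-4}$. We apply it to $O(n^2)$ sums, conditioning on at most two vertices each time. By Borel–Cantelli, all these bounds eventually hold. When $S=O(N)$ and $A=n^{o(1)}$, the deviation is $o(gN)$, because $g^2N/\log n\to\infty$ and $gN\ge n^{1/(d+2)}$.

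*Parts (a) and (b).* Summing over the edges of $\bar G$ of length at most $\Lambda g$, Bernstein's inequality gives

$$\sum_{w:\,z\to w}e^{\rho(z,w)/g}\le CN. \tag{4}$$

Next fix a grid value $\sigma\in g\mathbb Z\cap\Sigma$ and a monomial $F$ of degree at most two. Summing over $w$ with $\rho(z,w)<\min(r_0,\Lambda g)$, the chart estimates and Bernstein's inequality give

$$\sum_wF(\xi)\,\mathbf 1\{U_{zw}\le h(|\xi|^2/\sigma^2)\}=Np(z)\int_{H_z}F(v)\,h(|v|^2/\sigma^2)\,dv+O(gN),$$

$$\sum_w(1+|\xi|^2)\,\mathbf 1\{h^-(|\xi|/\sigma)<U_{zw}\le h^+(|\xi|/\sigma)\}=O(\varepsilon N).$$

These hold for all grid values at once, so we may choose $\sigma$ within $g$ of $\sigma_n(z)/g$. For $C_0$ large and $r_0$ small, both the true edge probability and $h(|\xi|^2/\sigma^2)$ then lie between $h^-(|\xi|/\sigma)$ and $h^+(|\xi|/\sigma)$. By (4), only $O(gN)$ out-neighbors lie outside the chart. Hence

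$$\sum_{w:\,z\to w}F(\xi)=Np(z)\int_{H_z}F(v)\,h(|v|^2/\sigma^2)\,dv+O(\varepsilon N).$$

The set $H_z$ contains a half-space through the origin, so $F=1$ shows that all out-degrees lie between $cN$ and $CN$. With (4), this proves (a).

For (b), let $V$ have density proportional to $h(|v|^2/\sigma^2)$ and divide by the degree. Taylor's formula gives $\Delta=\langle\nabla f(z),\xi\rangle+O(\rho(z,X_1)^2/g)$. By (a), the remainder changes the first two moments by $O(g)$.

*Part (c).* Since $\rho(z,u)^2+\rho(u,w)^2\ge\frac12\rho(z,u)^2+\frac14\rho(z,w)^2$, the expected number of paths $z\to u\to w$ in $\bar G$ with $u\ne z,w$ is at most $CNe^{-\rho(z,w)/g}$. The total number of two-step paths is therefore at most $CNe^{-\rho(z,w)/g}+C\log n$. It is zero unless $\rho(z,w)\le2\Lambda g$, and in that case $\log n\le Ne^{-\rho(z,w)/g}$. The walk takes each such path with probability at most $C/N^2$.

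*Part (d).* Choose an interval of positive $r$ on which $h(r^2)\ge c$. Suppose $\rho(z,w)\le c_1g$, with $c_1\le1$ small, and $\rho(z,u)/(g\bar\sigma(z))$ lies in the middle third of this interval. Then both $\rho(z,u)/\sigma_n(z)$ and $\rho(u,w)/\sigma_n(u)$ lie in the interval. By Bernstein's inequality, at least $cN$ such vertices $u$ have $U_{zu},U_{uw}\le c$. Thus $P^2(z,w)\ge c/N$.

Applying Bernstein's inequality on a $c_1g/8$-net shows that every $\rho$-ball of radius $c_1g/4$ contains at least $cN$ vertices. If $\rho(z,w)\le Kg$, cut a shortest path into $\lceil2K/c_1\rceil$ equal pieces and center such a ball at each division point. Each pair of steps reaches the next ball with probability at least $c$. The last pair reaches $w$ with probability at least $c/N$. □

From now on we fix a realization for which Lemma 5 holds and no sample point lies on $\partial D$. Only the walk is random. We also fix two sample points $x,y$ and an admissible $k$, and abbreviate $\ell=\ell(x,y)$.

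**(2) The upper bound:** The boundary pushes the walk inward. We therefore choose a test function that decreases in that direction.

**Lemma 6** (Test function). *For each $\eta>0$ there is a smooth $f$ with $a|\nabla f|^2\le1$ on $D$, $\langle\nabla f,\nabla s\rangle<0$ on $\partial D$, and $f(y)-f(x)\ge\ell-\eta$.*

*Proof.* The Lipschitz function $u=\ell(x,\cdot)$ satisfies $a|\nabla u|^2\le1$ almost everywhere. We smooth it in the standard way (cf. Greene and Wu, 1979). Mollify it in each chart, averaging over inward translates in boundary charts, and glue the results $u_l$ with a partition of unity $\chi_l$. The glued function $f_0$ has gradient $\sum\chi_l\nabla u_l+\sum(u_l-u)\nabla\chi_l$. As the mollification radius shrinks, $f_0\to u$ uniformly and $a|\nabla f_0|^2\le1+o(1)$.

If there is a boundary, fix such an $f_0$ and, for small $\zeta>0$, replace it by

$$f_1=f_0+\zeta e^{-s/\zeta}\big(\langle\nabla f_0,\nabla s\rangle+\sqrt\zeta\big).$$

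Then

$$\nabla f_1=\nabla f_0-e^{-s/\zeta}\big(\langle\nabla f_0,\nabla s\rangle+\sqrt\zeta\big)\nabla s+O(\zeta).$$

Up to $O(\sqrt\zeta)$, this only shrinks the normal component of $\nabla f_0$ in the collar. On $\partial D$ we have $\langle\nabla f_1,\nabla s\rangle=-\sqrt\zeta+O(\zeta)<0$. Finally, divide by a constant slightly larger than one. □

**Lemma 7** (Chernoff bound). *Suppose $P^m(z,y)\le Se^{-\rho(z,y)/r}$ for all vertices $z$, where $m\le k$, $S$ and $r=o(t)$ may depend on $n$. Then*

$$P^k(x,y)\le S\,e^{-(\ell^2/2+o(1))/t}.$$

*Proof.* The case $\ell=0$ is immediate. Otherwise take $f$ from Lemma 6 and put $\tau=\ell g/t$. By (1), $\tau\to0$ and $\varepsilon=o(\tau)$.

Let $q=\mathbb P(V\notin H_z)\le\frac12$. By symmetry, $\mathbb E[V\mid V\in H_z]=\mu\nabla s$ with $\mu\ge0$. In the collar, writing $V_s=\langle V,\nabla s\rangle$,

$$\mu\ge\mathbb E[V_s;\,V_s>s(z)/g]\ge cq^2,$$

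because this event has probability $q$ and $V_s$ has bounded density. On a fixed neighborhood of $\partial D$ we have $\langle\nabla f,\nabla s\rangle\le-c$, and outside it $\mu$ and $q$ are $O(g)$. So at every vertex, Lemma 5(b) gives

$$\mathbb E_z\Delta\le-cq^2+O(\varepsilon),\qquad \mathbb E_z\Delta^2\le1+2q+o(1).$$

Expand the exponential, bounding the remainder by Lemma 5(a). Since $\tau^2q-c\tau q^2\le C\tau^3$,

$$\mathbb E_ze^{\tau\Delta}\le1+\tfrac12\tau^2+(\tau^2q-c\tau q^2)+o(\tau^2)\le e^{(1/2+o(1))\tau^2}.$$

Thus $W(z)=e^{\ell(f(z)-f(y))/t}$ satisfies $PW\le e^{(1/2+o(1))\tau^2}W$. As $f$ is Lipschitz and $r=o(t)$, we have $P^m(\cdot,y)\le SW$. Using $k\tau^2=\ell^2/t$,

$$P^k(x,y)\le S\,P^{k-m}W(x)\le S\exp\frac{-\ell(\ell-\eta)+\ell^2/2+o(1)}{t}.$$

Now let $\eta\to0$. □

**(3) The lower bound:** We need the central limit theorem only over vanishing distances, where the step variance is asymptotically constant.

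**Lemma 8** (Short runs). *Start the walk at vertices $z_n$ converging to an interior point $z$, and let $m\to\infty$ with $m\varepsilon^2\to0$. With probability tending to one, the walk stays in any fixed neighborhood of $z$ for $m$ steps. In coordinates orthonormal at $z$, the vector $(X_m-z_n)/(g\sqrt m)$ converges in law to $\mathcal N(0,a(z)I)$.*

*Proof.* For smooth $f$ constant near $\partial D$, Lemma 5(b) gives, uniformly over vertices $w$,

$$\mathbb E_w\Delta=O(\varepsilon),\qquad\mathbb E_w\Delta^2=a(w)|\nabla f(w)|^2+o(1). \tag{5}$$

First take such an $f\ge0$ vanishing only at $z$. By optional stopping and Markov's inequality, the probability of leaving a fixed neighborhood within $m$ steps is at most $C(f(z_n)+mg\varepsilon)\to0$.

Now take any such $f$. Put $v=a(z)|\nabla f(z)|^2$ and $\psi_l=\mathbb E\exp\big(\mathrm i(f(X_l)-f(z_n))/(g\sqrt m)\big)$. Condition on the first $l$ steps and expand the next increment. By (5), Lemma 5(a) and the localization just proved,

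$$\psi_{l+1}=\Big(1-\frac v{2m}\Big)\psi_l+o(1/m)$$

uniformly in $l<m$. Hence $\psi_m\to e^{-v/2}$. Let $f$ agree near $z$ with an arbitrary linear function of the coordinates, and apply Lévy's continuity theorem. □

**Lemma 9** (Chain of balls). *There are constants $\beta,K>0$, independent of $x$, with the following property. If $y_n\to y$, $Kg\le r_n\le t$ and $k'=(1+o(1))k$, then*

$$P^{k'}\big(x,B(y_n,r_n)\big)\ge r_n^{\beta}\,e^{-(\ell^2/2+o(1))/t}.$$

*Proof. One block.* There is $c_0\in(0,1)$, depending only on $d$, such that the following holds. For each compact set $\Gamma$ of interior points and each $R\ge1$ there is $K$ such that, for $n\ge K$,

$$P^m\big(z,B(w,r/2)\big)\ge c_0e^{-(R+1)^2/2} \tag{6}$$

whenever $w\in\Gamma$, $\ell(z,w)\le Rr$, $K\le r/g\le1/(K\varepsilon)$ and $r^2\le mg^2\le2r^2$.

If not, take counterexamples with $K\to\infty$. Along them $r\to0$, $m\to\infty$ and $m\varepsilon^2\to0$. Pass to a subsequence on which $w$ converges, and choose coordinates in which the line element of $\ell$ is Euclidean at the limit. We may assume that $(w-z)/r$ and $mg^2/r^2$ also converge.

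By Lemma 8, $(X_m-z)/r$ tends to a centered isotropic Gaussian with variance in $[1,2]$. The rescaled target eventually contains a fixed ball of radius $\frac13$ centered within $R$ of the origin. On that ball the Gaussian density is at least $(4\pi)^{-d/2}e^{-(R+1)^2/2}$. For small $c_0$ this is a contradiction.

For the lemma, take the $K$ belonging to $R=1$ and a compact interior neighborhood of $y$. Define $\beta$ by $2^{-\beta}=c_0e^{-2}$.

*Following a path.* Fix $L>\ell$ and $R\ge\max(2,L)$. Choose a path from $x$ to $y$ of $\ell$-length less than $L$, pushed slightly off the boundary, and extend it to $y_n$. For large $n$ these paths have length less than $L$ and lie in a fixed compact interior set. Put

$$r=\frac{Rt}{L},\qquad M=\Big\lceil\frac{L}{(R+1)r}\Big\rceil,$$

and mark points $w_0=x,\dots,w_M=y_n$ on the path at most $(R+1)r$ apart. By (1), $r/g\to\infty$ and $r\varepsilon/g\to0$, so (6) applies with $R+2$ in place of $R$. Each block moves the walk from $B(w_{l-1},r/2)$ into $B(w_l,r/2)$ with probability at least $c_0e^{-(R+3)^2/2}$.

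*Shrinking the target.* Next apply (6) with center $y_n$, parameter $1$ and radii $r/2,r/4,\dots$, for as long as the radius is at least $r_n$. There are at most $\log_2(1/r_n)$ such blocks, each succeeding with probability at least $2^{-\beta}$. They bring the walk into $B(y_n,r_n)$ with probability at least $r_n^\beta$.

*Counting steps.* The shrinking blocks take $O(r^2/g^2)=o(k)$ steps. Each of the first $M$ blocks may have any integer length between $r^2/g^2$ and $2r^2/g^2$. Since $Mr^2/g^2\sim kR/(R+1)$ and $\frac12<R/(R+1)<1$, the lengths can be chosen to make the total exactly $k'$.

Finally $tM\to L^2/(R(R+1))$, so the Markov property gives

$$\liminf_{n\to\infty}\ t\log\frac{P^{k'}(x,B(y_n,r_n))}{r_n^\beta}\ \ge\ -L^2\,\frac{(R+3)^2/2+\log(1/c_0)}{R(R+1)}.$$

Let $R\to\infty$ and then $L\downarrow\ell$. □

*Proof of Theorem 2.* By Lemma 5(c), Lemma 7 applies with $m=2$, $r=g$ and $S=C/N$. For the lower bound, use Lemma 9 to reach $B(y,Kg)$ in $k-J$ steps, and Lemma 5(d) to reach $y$ in $J$ more. Together,

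$$\frac{c\,g^\beta}{N}\,e^{-(\ell^2/2+o(1))/t}\ \le\ P^k(x,y)\ \le\ \frac CN\,e^{-(\ell^2/2+o(1))/t}. \tag{7}$$

Since $n/N=g^{-d}$ and $t\log(1/g)\to0$, the theorem follows. □

## B Long windows

This appendix is used only for Proposition 4. When $t\log(1/g)$ does not vanish, the factor $g^\beta$ in (7) matters. We show that the cost of the final approach to $y$ is essentially independent of $x$, so that it can be absorbed into the normalizer.

Let $\varphi$ be an interior chart centered at $y$. Let $\chi$ be a cutoff supported in the chart and equal to one near a closed ball $Q$ around $y$. Let $\Phi$ be a small constant multiple of $(\chi\varphi,1-\chi)$. Then $\Phi(y)=0$, $\Phi$ is constant near $\partial D$, and its Lipschitz constant is at most $1/(2\sqrt{d+1})$. By compactness, $|\Phi(z)-\Phi(w)|\ge c\rho(z,w)$ for all $z\in Q$ and $w\in D$.

For each coordinate $f$ of $\pm2\sqrt{d+1}\,\Phi$, Equation 5 and Lemma 5(a) give $\mathbb E_ze^{\Delta/\sqrt m}\le1+C/m$ when $1\le m\le\varepsilon^{-2}$. Iterating and summing over coordinates, we get for these $m$ and all vertices $z$

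$$\mathbb E_z\exp\frac{2|\Phi(X_m)-\Phi(z)|}{g\sqrt m}\le C. \tag{8}$$

**Lemma 10** (Coupling). *Let $z,z'\to y$ be vertices, and let $m\to\infty$ with $m\varepsilon^2\to0$ and $\rho(z,z')=o(g\sqrt m)$. Then the total variation distance between $P^m(z,\cdot)$ and $P^m(z',\cdot)$ tends to zero.*

*Proof.* Define the gap between two vertices as $\delta=1+\rho/g$ if they differ, and $\delta=0$ otherwise. We claim that there are $\alpha\in(0,\frac12]$, $\theta<1$ and $K_1$ such that, for large $n$, two walks started in $Q$ with $0<\delta\le1/(K_1\varepsilon)$ can be coupled for a round of at most $C\delta^2$ steps so that the new gap $\delta'$ satisfies

$$\mathbb E\,\delta'^{\,\alpha}\le\theta\,\delta^\alpha. \tag{9}$$

*Large gaps.* Maximally couple two Gaussians with covariance $A^2a(w)I$ and means one unit apart. They differ with probability $O(1/A)$, and their difference $Z$ has second moment $O(A^2)$. Hölder's inequality gives $\mathbb E|Z|^{1/2}=O(A^{-1/4})$. Fix $A$ so that this is below $\frac12$ for all $w\in Q$, and use rounds of $\lceil A^2\delta^2\rceil$ steps.

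Consider any sequence of convergent starting points in $Q$ with $\delta\to\infty$ and $\delta\varepsilon\to0$. By Lemma 8, along a subsequence the two endpoints, in units of $g\delta$, converge in law to two such Gaussians. Couple each endpoint to its limit by Skorokhod's representation, and couple the limits as above. Then $\delta'/\delta\to|Z|$ in law. Its mean is bounded by (8), so $\mathbb E(\delta'/\delta)^{1/2}\to\mathbb E|Z|^{1/2}$.

Arguing by contradiction as for (6), there is $K_1$ such that $\mathbb E(\delta'/\delta)^{1/2}\le\frac34$ is achievable whenever $K_1\le\delta\le1/(K_1\varepsilon)$. Jensen's inequality gives (9) for every $\alpha\le\frac12$, with $\theta=(3/4)^{2\alpha}$.

*Small gaps.* If $\delta<K_1$, Lemma 5(d) shows that both $J$-step laws put mass at least $c/N$ on each of $cN$ common vertices. The walks can therefore meet with probability at least $c$. Also $\mathbb E\delta'\le C$ by Lemma 5(a). Hence $\mathbb E\,\delta'^{\,\alpha}\le C^\alpha(1-c)^{1-\alpha}<1$ for small $\alpha$. Since $\delta\ge1$, this proves the claim.

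*Iteration.* Repeat rounds while the walks are distinct, both lie in $Q$, and $\delta\le\sqrt m$. Afterwards, run them together if they have met and independently otherwise. By (9), the successive gaps satisfy

$$\mathbb E\sum_l\delta_l^\alpha\le\frac{\delta_0^\alpha}{1-\theta}=o(m^{\alpha/2}).$$

The total duration $T$ of the rounds satisfies $T^{\alpha/2}\le C\sum_l\delta_l^\alpha$. So with probability tending to one, $T<m$ and no gap exceeds $\sqrt m$. By Lemma 8, with probability tending to one neither walk leaves $Q$ by time $m$. On these events the walks have met. □

*Proof of Proposition 4.* Theorem 2 handles the indices with $t<g^{1/3}$, so assume $t\ge g^{1/3}$. Choose a power of two $m_0$ with $g\sqrt{m_0}$ comparable to $t^2$. Then $m_0\to\infty$, $m_0=o(k)$ and $m_0\varepsilon^2\to0$. Define

$$S_m=\max_zP^m(z,y)\,e^{|\Phi(z)|/(g\sqrt m)},\qquad S=\max_{m\in\{2,4,8,\dots,m_0\}}(g\sqrt m)^\beta S_m .$$

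We show that

$$P^k(x,y)=S\,e^{-(\ell^2/2+o(1))/t}. \tag{10}$$

As $S$ does not depend on $x$, dividing by the case $x=y$ then gives (2). Powers of $t$ can be absorbed in the error, since $t\log t\to0$.

The upper bound follows from Lemma 7 at step $m_0$, because $S_{m_0}\le Ct^{-2\beta}S$.

For the lower bound, let $m$ attain the maximum defining $S$. Passing to subsequences, either $m$ is bounded or $m\to\infty$. If $m$ is bounded, Lemma 5(a) and (c) give $S_m\le C/N$. Then $S\le Cg^\beta/N$, and (7) suffices.

If $m\to\infty$, let $z^*$ attain $S_m$ and put $u=|\Phi(z^*)|/(g\sqrt m)$. Maximality gives $S_{m/2}\le2^{\beta/2}S_m$. By (8),

$$S_me^{-u}=\mathbb E_{z^*}P^{m/2}(X_{m/2},y)\le S_{m/2}\,\mathbb E_{z^*}e^{-|\Phi(X_{m/2})|/(g\sqrt{m/2})}\le CS_me^{-\sqrt2\,u}.$$

Thus $u$ is bounded, so $z^*\to y$ and $P^m(z^*,y)\ge cS_m$.

Put $r_n=\max(Kg,\,tg\sqrt m)=o(g\sqrt m)$. Since $P^{m/2}(\cdot,y)\le CS_m$, Lemma 10 at time $m/2$ shows that $P^m(z,y)\ge cS_m/2$ for every vertex $z\in B(z^*,r_n)$. Lemma 9 now gives

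$$P^k(x,y)\ge\tfrac12cS_m\,P^{k-m}\big(x,B(z^*,r_n)\big)\ge\tfrac12c\,t^\beta S\,e^{-(\ell^2/2+o(1))/t}.$$

This proves (10).

Finally, suppose $h$ is piecewise monotone. Then $r\mapsto h(r^2)$ is a signed mixture of indicators of intervals $[0,R)$ and $[0,R]$, and the total variation of the mixing measure has finite moments of all orders. For one such indicator, the envelopes $h^\pm(r)$ differ only when $r\le2R$ and $|r-R|\le Cg(1+R)^2$. It therefore contributes $O(g(1+R)^{d+3})$ to (3). Integrating over $R$ gives $\varepsilon=O(g)$.

Every window with $t\to0$ and $t/g\to\infty$ is then admissible. If the iterated limit failed, we could choose times $t_l\to0$ and indices $n_l$ with $g_{n_l}/t_l\to0$ along which the error stays bounded away from zero. This would contradict (2). □
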